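\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{cite}

\title{An Elementary Derivation Of The Moment Generating Function\\ For Optical MIMO Channels With Unequal Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optical fiber with $l$ channels, of which $m$ are excited and $n$ are detected, is commonly modeled by an $n\times m$ block of a Haar-distributed unitary matrix. For $l\ge m+n$ and an arbitrary transmission covariance matrix, Laha and Kumar expressed the moment generating function (MGF) of the mutual information (MI) through an $m\times m$ determinant. We give a short, self-contained proof of their result, constants included, which treats $m\le n$ and $m>n$ together. It uses no joint eigenvalue density, no formula of Harish-Chandra or Gross--Richards type, and no Andr\'eief identity. At positive integer values of the exponent, a Gaussian integral and a count of degrees place the MGF in a one-dimensional space of polynomials. The identity theorem then gives all complex exponents. The same argument yields a second determinant formula, which needs only $m\le l$ and $n<l$.
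\end{abstract}

\section{Introduction}\label{sec1}

Multimode and multicore fibers carry several signals in parallel, and the coupling between these signals turns the link into a multiple-input multiple-output (MIMO) system. When the coupling is strong and the loss is negligible, the transmission matrix may be modeled by a Haar-distributed unitary matrix. The transmitter and the receiver have access to only one block of it. This model is known as the Jacobi MIMO channel~\cite{WF2011,DFS2013}.

The rate which such a link supports is measured by the mutual information (MI). For equal power in the excited modes, its mean was found by Dar {\it et al.}~\cite{DFS2013} and, in another form, by Nafkha and Demni~\cite{ND}. The outage probability was studied by Karadimitrakis {\it et al.}~\cite{KMV2014}. Laha and Kumar~\cite{LK} removed the equal power assumption. Their main result is a determinant formula for the moment generating function (MGF) of the MI, from which they compute the distribution numerically. Their proof starts from the joint eigenvalue density of the Jacobi ensemble. It averages over the eigenvectors with the unitary group integral of Gross and Richards~\cite{GR1989,Orlov2004}, and over the eigenvalues with Andr\'eief's identity. If there are more inputs than outputs, it also needs a multiple L'Hospital limit and an extension of that identity.

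Other routes can be assembled from the literature. If there are no more inputs than outputs, one may integrate against the singular value density of Kieburg {\it et al.}~\cite[Theorem 2.1]{KKS}, which is itself proved through matrix integrals. One may also follow Kuijlaars~\cite{Kuijlaars}, who removes one dimension at a time, using a degenerate form of Baryshnikov's interlacing density~\cite{Baryshnikov} and Andr\'eief's identity at each step. Each of these routes first establishes a joint eigenvalue density and then integrates it.

In the present work we prove the formula of~\cite{LK} without any such density. For a positive integer exponent the MGF is a polynomial. We find which powers of the variables can occur in its product with a Vandermonde determinant, and this turns out to determine it. The polynomial in question is classical. It is a multiple of a Schur polynomial of rectangular shape, as follows from Weyl's character formula or from the spherical function formula of Gelfand and Naimark~\cite{GN1950}. We use neither result, and prove what is needed by column operations on a Vandermonde matrix. The exchange of Haar averages for Gaussian ones is standard~\cite{Forrester2010}. Identifying a polynomial from Gaussian averages and its extreme monomials is in the spirit of Takemura's treatment of zonal polynomials~\cite{Takemura}. Our contribution is the short argument which leads from these ideas to the MGF.

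Section~\ref{sec2} states and proves the formula, and then specializes it to the cases listed in~\cite{LK}. Section~\ref{sec3} discusses the proof and relaxes the condition on the number of channels. Section~\ref{sec4} is a summary. A determinant of Beta functions is evaluated in the Appendix.

\section{Calculation of MGF}\label{sec2}

Let $m,n\ge1$ and $l\ge m+n$. Let ${\bf U}$ be an $l\times l$ Haar-distributed unitary matrix, and let the channel matrix ${\bf H}$ be its upper left $n\times m$ block. The transmission covariance ${\bf Q}$ is a fixed $m\times m$ positive-semidefinite matrix with eigenvalues $q_1,\dots,q_m$. The MI is $I=\ln\det(\mathds{1}_n+{\bf HQH}^\dag)$, and its MGF is
\begin{equation}
\label{mgf}
M=\mathbb{E}[e^{\imath\kappa I}]=\mathbb{E}\big[\det(\mathds{1}_n+{\bf HQH}^\dag)^{s}\big],\qquad s=\imath\kappa .
\end{equation}
By invariance of the Haar measure we may take ${\bf Q}=\mathrm{diag}(q_1,\dots,q_m)$.

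We write $\Delta_m(\{q\})=\det[q_j^{k-1}]_{j,k=1}^m=\prod_{j<k}(q_k-q_j)$, and put $r=\min(m,n)$ and $d=m-r$. We define the functions
\begin{equation}
\label{gk}
g_k(q)=\begin{cases}
\displaystyle\binom{s+m-1}{k-1}q^{k-1}, & 1\le k\le d,\\[3mm]
\displaystyle\int_0^1 \lambda^{k+n-m-1}(1-\lambda)^{l-m-n}(1+q\lambda)^{s+m-1}\,d\lambda, & d<k\le m,
\end{cases}
\end{equation}
and the constants
\begin{equation}
\label{const}
b(s)=\prod_{j=1}^m\binom{s+m-1}{j-1},\qquad
C=\prod_{j=1}^r\frac{\Gamma(l-r+j)}{\Gamma(j)\,\Gamma(|m-n|+j)\,\Gamma(l-m-n+j)} .
\end{equation}
The theorem of~\cite{LK}, with its two cases merged and its denominators cleared, is the following. \emph{For every complex $s$ and all $q_1,\dots,q_m\ge0$,}
\begin{equation}
\label{main}
\boxed{\;b(s)\,\Delta_m(\{q\})\,M=C\,\det[g_k(q_j)]_{j,k=1}^m .\;}
\end{equation}
The polynomial $b(s)$ vanishes only at negative integers. Hence Eq.~\eqref{main} gives $M$ for all real $\kappa$ and distinct $q_j$. Coinciding $q_j$ are covered by continuity of $M$.

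In Sections~\ref{sec2.1} and~\ref{sec2.2}, $s$ is a positive integer. Section~\ref{sec2.3} removes this restriction.

\subsection{Counting Degrees}\label{sec2.1}

Let ${\bf V}$ consist of the first $n$ rows of ${\bf U}$. For a real matrix ${\bf A}=\mathrm{diag}(a_1,\dots,a_l)$, put
\begin{equation}
P(a_1,\dots,a_l)=\mathbb{E}\big[\det({\bf VAV}^\dag)^s\big].
\end{equation}
Since ${\bf VV}^\dag=\mathds{1}_n$, we have
\begin{equation}
\label{MP}
M=P(1+q_1,\dots,1+q_m,1,\dots,1).
\end{equation}
The polynomial $P$ is homogeneous of degree $ns$. It is symmetric, because permuting the columns of ${\bf V}$ preserves its law. It has degree at most $s$ in each $a_j$, because $a_j$ multiplies a matrix of rank at most one in ${\bf VAV}^\dag$. We claim that \emph{every exponent occurring in the polynomial $\Delta_l(\{a\})P$ belongs to the $l$-element set}
\begin{equation}
\label{Eset}
\mathcal{E}=\{0,\dots,l-n-1\}\cup\{s+l-n,\dots,s+l-1\}.
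\end{equation}

To prove this, let ${\bf Z}$ be an $n\times l$ matrix of independent standard complex Gaussians, independent of ${\bf U}$, and let ${\bf X}={\bf ZAZ}^\dag$. Gram--Schmidt gives ${\bf Z}={\bf RW}$, with ${\bf R}$ square and ${\bf WW}^\dag=\mathds{1}_n$. The matrix ${\bf ZU}={\bf R}({\bf WU})$ has the law of ${\bf Z}$ and, given ${\bf Z}$, the matrix ${\bf WU}$ has the law of ${\bf V}$. Therefore
\begin{equation}
\label{gauss}
\mathbb{E}[(\det{\bf X})^s]=\gamma P,\qquad \gamma=\mathbb{E}\big[\det({\bf ZZ}^\dag)^s\big]\in(0,\infty).
\end{equation}
For a small $n\times n$ Hermitian matrix ${\bf S}$, the Gaussian integrals over the $l$ columns of ${\bf Z}$ give
\begin{equation}
\label{laplace}
\mathbb{E}\big[e^{-\mathrm{tr}\,{\bf SX}}\big]=\prod_{j=1}^l\frac{1}{\chi(a_j)},\qquad \chi(a)=\det(\mathds{1}_n+a{\bf S}).
\end{equation}
The polynomial $\chi$ has degree at most $n$, and $\chi(0)=1$. Replacing $a_j^{k-1}$ by $a_j^{k-1}\chi(a_j)$ in the first $l-n$ columns of the Vandermonde matrix is thus a unitriangular column operation. We perform it and divide row $j$ by $\chi(a_j)$, which gives
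\begin{equation}
\label{key}
\Delta_l(\{a\})\,\mathbb{E}\big[e^{-\mathrm{tr}\,{\bf SX}}\big]
=\det\bigg[\,1,\;a_j,\;\dots,\;a_j^{l-n-1},\;\frac{a_j^{l-n}}{\chi(a_j)},\;\dots,\;\frac{a_j^{l-1}}{\chi(a_j)}\,\bigg]_{j=1}^l .
\end{equation}
The first $l-n$ columns do not depend on ${\bf S}$. So any derivative of Eq.~\eqref{key} with respect to the real coordinates of ${\bf S}$, taken at ${\bf S}=0$, is a polynomial in $a_1,\dots,a_l$ in which every monomial has $0,1,\dots,l-n-1$ among its exponents. Now $(\det{\bf X})^s$ is a polynomial in the entries of ${\bf X}$. By Eq.~\eqref{gauss}, $\Delta_l P$ is therefore a linear combination of such derivatives, and it has the same property.

Consider the remaining $n$ exponents of a monomial of $\Delta_l P$. They are distinct, since $\Delta_l P$ is antisymmetric, and each is at most $s+l-1$. By homogeneity their sum is
\[
ns+\sum_{e=0}^{l-1}e-\sum_{e=0}^{l-n-1}e=(s+l-n)+\dots+(s+l-1).
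\]
This is the largest sum which $n$ such integers can have. Hence they are $s+l-n,\dots,s+l-1$, and the claim is proved.

\subsection{Determinantal Form}\label{sec2.2}

Let $\mathcal{F}$ be the space of real polynomials $\phi(q)$ such that $q^{l-m}\phi(q)$, written in the variable $a=1+q$, has the form $\sum_{e\in\mathcal{E}}c_ea^e$. We make three observations.

\emph{(i) The dimension of $\mathcal{F}$ is at most $m$.} Suppose that $\phi\in\mathcal{F}$ is divisible by $q^m$. Then $\sum_e c_ea^e$ is divisible by $(a-1)^l$. Applying $(a\,d/da)^i$ at $a=1$ gives $\sum_e c_e e^i=0$ for $0\le i<l$. This Vandermonde system forces $\phi=0$.

\emph{(ii) The polynomial $\Delta_m(\{q\})M$ belongs to $\mathcal{F}$ in each variable separately.} Dividing $\Delta_lP$ by the factors of $\Delta_l$ that are free of $a_1$ does not change which powers of $a_1$ occur. So $P\prod_{j=2}^l(a_j-a_1)$ contains only powers $a_1^e$ with $e\in\mathcal{E}$. The substitution in Eq.~\eqref{MP} turns this polynomial into $(-q_1)^{l-m}M\prod_{j=2}^m(q_j-q_1)$. This proves the assertion for $q_1$, and the other variables follow by antisymmetry.

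\emph{(iii) Each $g_k$ belongs to $\mathcal{F}$.} For $k\le d$, the degree of $q^{l-m}g_k$ is at most $l-n-1$. For $k>d$, the substitution $u=1+q\lambda$ gives
\begin{equation}
\label{split}
q^{l-m}g_k(q)=(a-1)^{m-k}\left(\int_0^a-\int_0^1\right)(u-1)^{k+n-m-1}(a-u)^{l-m-n}u^{s+m-1}\,du .
\end{equation}
The term with $\int_0^1$, prefactor included, is a polynomial in $a$ of degree at most $l-n-k<l-n$. On putting $u=at$, the term with $\int_0^a$ becomes $a^{s+l-n}$ times a polynomial of degree at most $n-1$. These are the two ranges in Eq.~\eqref{Eset}.

Now let $T_{j,k}$ be the coefficient of $q^{j-1}$ in $g_k$, for $1\le j,k\le m$. It equals $\binom{s+m-1}{j-1}$ times $\delta_{j,k}$ if $k\le d$, and the same binomial coefficient times a Beta integral if $k>d$. The matrix is block triangular, so
\begin{equation}
\label{detT}
\det[T_{j,k}]_{j,k=1}^m=b(s)\det\big[B(j+k+n-m-1,\,l-m-n+1)\big]_{j,k=d+1}^m=\frac{b(s)}{C}.
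\end{equation}
The last equality is checked in the Appendix. This determinant is nonzero, so by (i) and (iii) the $g_k$ form a basis of $\mathcal{F}$. By (ii), $\Delta_mM$ is a linear combination of the products $g_{k_1}(q_1)\cdots g_{k_m}(q_m)$. Being antisymmetric, it equals $c\det[g_k(q_j)]$ for a constant $c$.

To find $c$, we compare the coefficients of $q_1^0q_2^1\cdots q_m^{m-1}$. Since $M=1$ at ${\bf Q}=0$, we get $1=c\det[T_{j,k}]$. Thus $c=C/b(s)$, which proves Eq.~\eqref{main} for positive integers $s$.

\subsection{Complex Exponents}\label{sec2.3}

If all $q_j>-1$, the determinant in Eq.~\eqref{mgf} and the quantities $1+q_j\lambda$ in Eq.~\eqref{gk} are positive, and the integrations are over compact sets. For each complex $s$, both sides of Eq.~\eqref{main} are therefore real-analytic functions on $(-1,\infty)^m$. By the binomial series, each of their Taylor coefficients at the origin is a polynomial in $s$. These polynomials agree at all positive integers, and hence identically. So the two sides have the same Taylor series for every $s$, and they agree on the connected set $(-1,\infty)^m$. This completes the proof of Eq.~\eqref{main}. \hfill$\square$

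\medskip
The next two subsections translate Eq.~\eqref{main} into the notation of~\cite{LK}, with equation numbers referring to the arXiv version. The constants used there are
\begin{equation}
K_m(\kappa)=\prod_{i=1}^{m-1}\Big(\frac{i}{s+m-i}\Big)^{m-i},\qquad
C_{\alpha,\beta}=\prod_{i=1}^{\alpha}\frac{\Gamma(l-i+1)}{\Gamma(i+1)\Gamma(l-\beta-i+1)\Gamma(\beta-i+1)} .
\end{equation}
Writing out the binomial coefficients in Eq.~\eqref{const} gives $K_m(\kappa)=1/b(s)$. The change of index $j=r+1-i$ gives $C=r!\,C_{r,\max(m,n)}$. Also, for $k>d$, Eq.~\eqref{gk} is Euler's integral for
\begin{equation}
\label{hyp}
g_k(q)=B(k+n-m,\,l-m-n+1)\;{}_2F_1(k+n-m,\,1-m-\imath\kappa;\,k+l+1-2m;\,-q).
\end{equation}

\subsection{Case I: $m\le n$}\label{sec2.4}

Here $d=0$, so all the entries are given by Eq.~\eqref{hyp}. We obtain Eq.~(15) of~\cite{LK},
\begin{equation}
\label{case1}
M=\frac{m!\,C_{m,n}K_m(\kappa)}{\Delta_m(\{q\})}\det[g_k(q_j)]_{j,k=1}^m .
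\end{equation}
The equal power formula is a consequence. As all $q_j\to q$, the ratio $\det[g_k(q_j)]/\Delta_m$ tends to $\det[g_k^{(j-1)}(q)/(j-1)!]$. Differentiation produces the factor $\binom{s+m-1}{j-1}$ in row $j$, and these factors cancel $K_m(\kappa)$. The integrand then depends on $j$ only through $\lambda^{j-1}(1+q\lambda)^{m-j}$, which a unitriangular row operation replaces by $\lambda^{j-1}$. For ${\bf Q}=q\mathds{1}_m$ this leaves Eq.~(18) of~\cite{LK},
\begin{equation}
\label{equal}
M=m!\,C_{m,n}\det\Big[\int_0^1\lambda^{j+k+n-m-2}(1-\lambda)^{l-m-n}(1+q\lambda)^{\imath\kappa}\,d\lambda\Big]_{j,k=1}^m .
\end{equation}

\subsection{Case II: $m>n$}\label{sec2.5}

Here $d=m-n$. Put $h_{j,k}=\Gamma(k)g_k(q_j)=(\imath\kappa+m-k+1)_{k-1}\,q_j^{k-1}$ for $k\le d$, where $(x)_i=x(x+1)\cdots(x+i-1)$. Put $h_{j,k}=g_k(q_j)$ for $k>d$. In terms of the Barnes function $G(d+1)=\prod_{k=1}^d\Gamma(k)$, we obtain Eq.~(24) of~\cite{LK},
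\begin{equation}
\label{case2}
M=\frac{n!\,C_{n,m}K_m(\kappa)}{\Delta_m(\{q\})\,G(m-n+1)}\det[h_{j,k}]_{j,k=1}^m .
\end{equation}
For equal powers, $\det(\mathds{1}_n+q{\bf HH}^\dag)=\det(\mathds{1}_m+q{\bf H}^\dag{\bf H})$. Since ${\bf U}^\dag$ is also Haar distributed, Eq.~\eqref{equal} then holds with $m$ and $n$ exchanged.

\section{Results and Discussion}\label{sec3}

The only probabilistic inputs above are the invariance of the Haar measure and the Gaussian integral in Eq.~\eqref{laplace}. The column operation behind Eq.~\eqref{key} does the work of both the Jacobi density and the unitary group integral. Antisymmetry does the work of Andr\'eief's identity. The eigenvalues of ${\bf H}^\dag{\bf H}$ never appear, so it does not matter that some of them vanish for $m>n$.

The condition $l\ge m+n$ was needed only for the particular basis $g_k$. Section~\ref{sec2.1} and observations (i) and (ii) hold whenever $m\le l$ and $n<l$. In that range we may take instead $\phi_k(q)=q^{k-1}$ for $k\le d$, and
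\begin{equation}
\phi_k(q)=\frac{q^{k-1}}{B(k+n-m,\,l-n)}\int_0^1\lambda^{k+n-m-1}(1-\lambda)^{l-n-1}(1+q\lambda)^{s}\,d\lambda,\qquad d<k\le m .
\end{equation}
For a positive integer $s$ and $k>d$, the polynomial $q^{l-m}\phi_k$ is a constant multiple of
\[
\int_1^a(u-1)^{k+n-m-1}(a-u)^{l-n-1}u^s\,du .
\]
Splitting this integral as in Eq.~\eqref{split} shows that $\phi_k\in\mathcal{F}$. Moreover $\phi_k=q^{k-1}+O(q^k)$, so the matrix of coefficients is now unitriangular and $c=1$. The rest of the proof is unchanged. For $m\le l$, $n<l$, all complex $s$ and all $q_j\ge0$, it gives
\begin{equation}
\label{second}
\Delta_m(\{q\})\,M=\det[\phi_k(q_j)]_{j,k=1}^m .
\end{equation}
For $m\le n$, this form also follows from~\cite[Theorem 2.1]{KKS} and Andr\'eief's identity.

As a check, take $(m,n,l)=(2,2,4)$ and $s=1$. Then $C=12$, $b(1)=2$, $g_1=1+q+q^2/3$ and $g_2=1/2+2q/3+q^2/4$, while $\phi_1=1+q/3$ and $\phi_2=q+q^2/2$. Both Eq.~\eqref{main} and Eq.~\eqref{second} give $M=1+(q_1+q_2)/2+q_1q_2/6$. This agrees with a direct expansion of Eq.~\eqref{mgf}, because $\mathbb{E}|U_{j,k}|^2=1/4$ and, by the Cauchy--Binet formula and symmetry, $\mathbb{E}|\det{\bf H}|^2=1/\binom{4}{2}$.

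\section{Conclusion}\label{sec4}

We have proved the formula of Laha and Kumar in its full range, namely $l\ge m+n$ with an arbitrary positive-semidefinite covariance matrix and either ordering of $m$ and $n$. The proof consists of a Gaussian integral, a count of degrees, linear algebra and the identity theorem. With a different basis of the same space, it gives Eq.~\eqref{second} for $m\le l$ and $n<l$.

\section*{Appendix: Proof of Equation~\eqref{detT}}

The determinant of Beta functions is classical, being a special case of Selberg's integral~\cite{Forrester2010}, but it is easily evaluated directly. Put $\nu=|m-n|$ and $\mu=l-m-n$, so that $\nu+\mu+r=l-r$. After both indices are shifted by $d$, the entries are $\int_0^1\lambda^{j+\nu-1}\lambda^{k-1}(1-\lambda)^\mu\,d\lambda$ for $1\le j,k\le r$. A unitriangular column operation replaces $\lambda^{k-1}$ by $\lambda^{k-1}(1-\lambda)^{r-k}$, and the entries become
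\begin{equation*}
B(j+k+\nu-1,\,\mu+r-k+1)=\frac{\Gamma(\nu+j)}{\Gamma(l-r+j)}\;(\nu+j)_{k-1}\;\Gamma(\mu+r-k+1).
\end{equation*}
The first factor depends only on the row and the last only on the column. The middle factor is a monic polynomial of degree $k-1$ in $j$, so its determinant is $\Delta_r(\{1,\dots,r\})=\prod_{j=1}^r\Gamma(j)$. The product of the three contributions is $1/C$.

\end{document}
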